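\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Zi}{\mathbb{Z}[\mathrm{i}]}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\tl}{\mathrm{tl}}
\newcommand{\In}{\mathrm{In}}

\begin{document}

\title{The Gaussian Cooperative $K$-user Multiple Access Channel with Correlated Noises: the Worst-Case Pre-log Ratio of the Cut-set Bound to Capacity is $\Theta(K)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the receiver noises are independent, the cut-set bound is within a constant gap of the capacity of the Gaussian cooperative Multiple Access Channel (MAC). This paper determines what replaces that guarantee for $K$ users whose noises are white in time and have an arbitrary positive definite covariance across receivers. Both Full-Duplex (FD) and Half-Duplex (HD) users are treated. Up to additive constants that depend only on the numbers of users and antennas, we show that: (a) a fraction $1/K$ of the whole cut-set region is always achievable, with HD users and unilateral cooperation; (b) no fraction of larger order can be guaranteed, since on some multi-antenna channels no code exceeds a fraction $4/(K+1)$, and on some single-antenna channels no code exceeds a fraction $O(1/K)$; and (c) noisy network coding can be limited to a fraction that is exponentially small in $K$. The achievable scheme forwards additive shares of the messages. The converse applies the dual of the entropy polymatroid to a comparator circuit of linear size.
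\end{abstract}

\section{Introduction}

\subsection{The General Memoryless $K$-User Cooperative MAC}
The cooperative $K$-user MAC (CoopKMAC) consists of users $1,\ldots,K$ and a destination, node~$0$, connected by a memoryless channel $\mathbb{P}_{Y_0,\ldots,Y_K|X_1,\ldots,X_K}$. The messages $W_k\in[1:2^{nR_k}]$ are independent and uniform. The input of user~$k$ at time $t\in[1:n]$ is a function of $(W_k,Y_k^{t-1})$, and the destination estimates all messages from $Y_0^n$. The capacity region $\mathcal{C}$ is the closure of the set of rate tuples attainable with vanishing error probability. Setting all rates but one to zero gives an arbitrary relay network.

For $\cS\subseteq[1:K]$ let $\cS^c:=[0:K]\setminus\cS$ and $R(\cS):=\sum_{k\in\cS}R_k$. The {\em cut-set region} $\mathcal{O}\supseteq\mathcal{C}$ is the closure of the set of nonnegative tuples that satisfy
\begin{align}
R(\cS)\le I(X_\cS;Y_{\cS^c}|X_{\cS^c})\quad\text{for all }\cS
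\label{eq:cs}
\end{align}
under some admissible joint input distribution~\cite{EK}. Logarithms are in base~2.

\subsection{The Gaussian CoopKMAC}
Node $k$ has $a_k\ge1$ antennas. Let $a(\cS):=\sum_{k\in\cS}a_k$ and $A:=a([1:K])$. The FD channel is
\begin{align}
Y_j=\sum_{k\in[1:K]\setminus\{j\}}\mathbf{H}_{jk}X_k+Z_j,\quad j\in[0:K],
\label{eq:model}
\end{align}
with average power at most one per antenna. The noise $(Z_0,\ldots,Z_K)$ is proper complex Gaussian and i.i.d.\ over time, with zero mean and an arbitrary covariance $\bm\Sigma\succ0$. The gains $\mathbf{H}$ and the covariance $\bm\Sigma$ are fixed and known everywhere. Correlation arises, for instance, when several receivers hear the same external interferers.

In the HD channel the input of user~$k$ also includes a state $\sigma_k\in\{0,1\}$, as in~\cite{Kramer}. If $\sigma_k=0$ the user listens and contributes nothing to~\eqref{eq:model}. If $\sigma_k=1$ it transmits and observes nothing. Clearly $\mathcal{C}^{\rm(HD)}\subseteq\mathcal{C}^{\rm(FD)}$.

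\subsection{Capacity to within a Factor and a Constant Gap}
Fix $K$ and the duplexing mode. We say that the cut-set bound is {\em tight to within a factor} $\alpha\ge1$ if there is a constant $\mathsf{b}$ such that, for all $(\mathbf{H},\bm\Sigma)$,
\[
(R_k)_{k}\in\mathcal{O}\ \Longrightarrow\ \big([R_k/\alpha-\mathsf{b}]^+\big)_{k}\in\mathcal{C}.
\]
The constant $\mathsf{b}$ may depend on $\alpha$, $K$ and the numbers of antennas. Let $\rho^{\rm(SISO)}(K)$ be the infimum of such $\alpha$ for single-antenna nodes. Let $\rho^{\rm(MIMO)}(K)$ be the infimum of those $\alpha$ that work for all numbers of antennas. A constant gap result is the case $\alpha=1$. Since additive constants are ignored, $\rho$ measures the worst-case loss in pre-log.

\subsection{Past Work}
Tuninetti~\cite{Tuninetti} showed that, for two single-antenna users, unilateral cooperation comes within 2~bits of the cut-set bound in FD and within 4.82~bits in HD. That paper takes the noises to be independent and points out that this is a real restriction. For independent noises a constant gap holds in FD networks of any size~\cite{ADT,NNC} and in HD relay networks~\cite{Cardone}. In FD the gap must grow linearly with the number of nodes~\cite{WuOzgur,Wydaeghe}, but no pre-log is lost. The sufficiency of acyclic cooperation was studied in~\cite{Chern}.

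The results for correlated noises that we know of concern particular topologies. Zhou and Yu obtained a constant gap for one relay~\cite{ZY1}, and showed that noisy network coding has an unbounded gap on a four-node chain~\cite{ZY2}. Sanderovich, Peleg and Shamai~\cite{SPS} studied two relays that hear a common interferer. They used lattices to cancel it and gave a case in which the cut-set pre-log is not achievable. Guo, Draper and Yu~\cite{Guo} developed modulo quantization for primitive relay and diamond channels. Thus a loss in pre-log was known to be possible. Here we find its largest order over all topologies and covariances.

We borrow several ideas. Forwarding linear functions of separate observations, so that only their sum is recovered, goes back to K\"orner and Marton~\cite{KM}. Our receivers use MMSE decision-feedback filtering for lattices~\cite{ECD} and Babai's rounding~\cite{Babai}. Our schedule is mutual-information accumulation~\cite{Draper} run backwards in time. The circuit in our converse uses the expander-based comparator stages of Ajtai, Koml\'os and Szemer\'edi~\cite{AKS}, with shrinking layers as in the approximate majority circuits of~\cite{HMP}.

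\subsection{Paper Organization}
Section~\ref{sec:main} states the results. Achievability is proved in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}. Section~\ref{sec:nnc} treats noisy network coding, and Section~\ref{sec:conc} lists what remains open.

\section{Main Contributions}\label{sec:main}

The cut-set bound lets the nodes in $\cS^c$ pool their observations at no cost. With correlated noises, pooling can reveal a signal that lies far below the noise at each single node. A code must pay for this pooling, and the links that carry it may themselves be usable only through further pooling. The first two theorems find the order of the total cost.

\medskip
{\bf Theorem 1} (proved in Section~\ref{sec:ach}):
Consider any Gaussian CoopKMAC with $\bm\Sigma\succ0$, and let $\Delta:=2A\log(3K+39)$. If $(R_k)_k$ belongs to $\mathcal{O}^{\rm(FD)}$ or to $\mathcal{O}^{\rm(HD)}$, then
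\[
\big([R_k/K-\Delta]^+\big)_k\in\mathcal{C}^{\rm(HD)}\subseteq\mathcal{C}^{\rm(FD)}.
\]
\begin{itemize}
\item Cooperation is unilateral: the users are ordered, and each one helps only those after it in the order.
\item Each user first listens and then transmits, on a fixed schedule. No user decodes anything. \hfill$\blacksquare$
\end{itemize}

\medskip
{\bf Theorem 2} (proved in Section~\ref{sec:conv}):
Consider either of the following cases.
\begin{itemize}
\item[(a)] $K\ge2$, suitable numbers of antennas depending only on $K$, $z=\lceil K/2\rceil$ and $y=(K-1)/\lfloor K/2\rfloor$.
\item[(b)] $K\ge8000$, single-antenna nodes, $z=K/8000$ and $y=2$.
\end{itemize}
There is a constant $c_K$ such that for every $P>1$ some Gaussian CoopKMAC satisfies
\begin{align*}
&(z\log P,0,\ldots,0)\in\mathcal{O}^{\rm(FD)}\cap\mathcal{O}^{\rm(HD)},\\
&R_1\le y\log P+c_K\quad\text{for all }(R_k)_k\in\mathcal{C}^{\rm(FD)}.
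\end{align*}
\begin{itemize}
\item In (a) the number of antennas is exponential in $K$.
\item In (b) the network is acyclic, its paths have at most three hops, and $\bm\Sigma$ is block diagonal with blocks of size at most three. \hfill$\blacksquare$
\end{itemize}

\medskip
Letting $P\to\infty$ rules out every factor $\alpha<z/y$. Together with the trivial bound $\rho\ge1$ for small $K$, the two theorems give, for all $K$ and for both FD and HD,
\begin{align*}
(K+1)/4&\le\rho^{\rm(MIMO)}(K)\le K,\\
K/16000&\le\rho^{\rm(SISO)}(K)\le K.
\end{align*}
We have not tried to optimize the single-antenna constant.

The last theorem shows that noisy network coding, which gives a constant gap for independent noises, can fall exponentially short of Theorem~1.

\medskip
{\bf Theorem 3} (proved in Section~\ref{sec:nnc}):
For every $K$ divisible by three and every $P>0$, there is a single-antenna FD channel with $(\log(1+P),0,\ldots,0)\in\mathcal{O}^{\rm(FD)}$ on which the inner bound of~\cite[Thm.~1]{NNC}, for any admissible inputs and quantizers, requires
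$R_1\le 1+2^{1-K/3}\log(1+P)$. \hfill$\blacksquare$

\section{Achievability}\label{sec:ach}

Each node keeps one number modulo~1 in a register. A transmitting user sends the binary digits of its register. The listeners do not decode these digits. They compute integers whose sum equals the transmitted symbols, up to an error with few likely values, and add them to their own registers. The sum of all registers thus moves to the destination, which removes all the errors at the end.

\subsection{Cut-set Upper Bound}
For nonempty $\cS$, let $\mathbf{H}_{\cS^c,\cS}$ collect the gains from $\cS$ to $\cS^c$, and let $\bm\Sigma_{\cS^c}$ be the covariance of $Z_{\cS^c}$. Put
\[
\mathbf{G}:=\bm\Sigma_{\cS^c}^{-1/2}\mathbf{H}_{\cS^c,\cS},\qquad
f(\cS):=\log\det(\mathbf{I}+\mathbf{G}^*\mathbf{G}).
\]
In both modes the right side of~\eqref{eq:cs} is at most $\log\det(\mathbf{I}+\mathbf{G}\mathbf{C}\mathbf{G}^*)$, where $\mathbf{C}$ is the covariance of the signals radiated by $\cS$. Moreover,
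\begin{align*}
\det(\mathbf{I}+\mathbf{G}\mathbf{C}\mathbf{G}^*)
&\le\det(\mathbf{I}+\mathbf{G}(\mathbf{I}+\mathbf{C})\mathbf{G}^*)\\
&=\det(\mathbf{I}+\mathbf{C})\det((\mathbf{I}+\mathbf{C})^{-1}+\mathbf{G}^*\mathbf{G})\\
&\le 2^{a(\cS)}\,2^{f(\cS)},
\end{align*}
because $\mathrm{tr}\,\mathbf{C}\le a(\cS)$. Every tuple in either cut-set region therefore satisfies
\begin{align}
R(\cS)\le f(\cS)+a(\cS)\quad\text{for all nonempty }\cS.
\label{eq:outer}
\end{align}
We fix such a tuple for the rest of the section.

\subsection{One Channel Use}
Call a matrix {\em unitriangular} if it is upper triangular with unit diagonal.

\medskip
{\bf Lemma 1}:
Fix a nonempty $\cS$ and number its antennas $1,\ldots,a$, where $a=a(\cS)$. There exist powers of two $M_1,\ldots,M_a\ge2$ with
\begin{align}
\textstyle\sum_p 2\log M_p\ge f(\cS)+a,
\label{eq:M}
\end{align}
a unitriangular matrix $\mathbf{B}$, and maps $g_u:\mathbb{C}^{a_u}\to\Zi^a$ for $u\in\cS^c$, with the following property. Suppose that the nodes in $\cS^c$ listen and that antenna $p$ sends $x_p=c_p/(\sqrt2M_p)$, where $\mathrm{Re}\,c_p$ and $\mathrm{Im}\,c_p$ lie in $[0:M_p-1]$. Then the error
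\[
\bm\epsilon:=\textstyle\sum_{u\in\cS^c}g_u(Y_u)-\mathbf{c}\ \in\Zi^a
\]
satisfies
\begin{align}
\|\mathbf{B}\bm\epsilon\|\le4\|\bm\xi\|+(4+K/\sqrt2)\sqrt a,
\label{eq:err}
\end{align}
where $\bm\xi\in\mathbb{C}^a$ is a fixed linear function of the current noise with covariance at most $\mathbf{I}$.

\medskip
{\em Proof:}
Write $\mathbf{I}+\mathbf{G}^*\mathbf{G}=\mathbf{U}^*\mathbf{U}$, with $\mathbf{U}$ upper triangular and $U_{pp}>0$. Then $\|\mathbf{U}^{-1}\|\le1$, so $U_{pp}\ge1$. Also $\sum_p2\log U_{pp}=f(\cS)$. Let $M_p$ be the power of two in $[\sqrt2U_{pp},2\sqrt2U_{pp})$. This gives~\eqref{eq:M}.

Let $\mathbf{T}:=\mathbf{U}^{-*}\mathbf{G}^*\bm\Sigma_{\cS^c}^{-1/2}$ and $\bm\xi:=\mathbf{T}Z_{\cS^c}$. The covariance of $\bm\xi$ is $\mathbf{I}-\mathbf{U}^{-*}\mathbf{U}^{-1}\preceq\mathbf{I}$, and
\[
\mathbf{T}Y_{\cS^c}=\mathbf{U}\mathbf{x}-\mathbf{U}^{-*}\mathbf{x}+\bm\xi .
\]
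Multiply row $p$ by $\sqrt2M_p/U_{pp}$, which is at most~4. Since $|x_p|\le1$, the result has the form
\[
\sum_{u\in\cS^c}\mathbf{F}_uY_u=\mathbf{B}\mathbf{c}+\bm\nu,\qquad
\|\bm\nu\|\le4(\|\bm\xi\|+\sqrt a),
\]
with fixed matrices $\mathbf{F}_u$ and a unitriangular $\mathbf{B}$.

By back substitution, rounding each coordinate in turn to a nearest Gaussian integer, node $u$ writes
\[
\mathbf{F}_uY_u=\mathbf{B}\,g_u(Y_u)+\bm\delta_u,\qquad \|\bm\delta_u\|\le\sqrt{a/2},
\]
with $g_u(Y_u)\in\Zi^a$. Summing over the at most $K$ nodes of $\cS^c$ gives $\mathbf{B}\bm\epsilon=\bm\nu-\sum_u\bm\delta_u$, and~\eqref{eq:err} follows. \hfill$\blacksquare$

\subsection{The Schedule}
For $k\in\cS$, let $r_k(\cS)>0$ be the sum of $2\log M_p$ over the antennas of user~$k$. By~\eqref{eq:outer} and~\eqref{eq:M},
\[
r(\cS):=\textstyle\sum_{k\in\cS}r_k(\cS)\ge R(\cS).
\]

We order the users by the following offline procedure. Give each user a counter that starts at zero, and let $\cS_1=[1:K]$. In step $i=1,\ldots,K$, raise the counter of each $k\in\cS_i$ at speed $r_k(\cS_i)/r(\cS_i)$ until one of these counters equals one. Let $\tau_i\ge0$ be the time this takes. Rename that user as user~$i$, breaking ties arbitrarily, and set $\cS_{i+1}=\cS_i\setminus\{i\}$. In the new labels $\cS_i=[i:K]$.

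The speeds always sum to one and every counter ends at one, so
\begin{align}
\textstyle\sum_{i}\tau_i=K.
\label{eq:time}
\end{align}
For $i\le k$ we have $r(\cS_i)\ge R(\cS_i)\ge R(\cS_k)$. Hence
\begin{align}
\sum_{i\le k}\tau_ir_k(\cS_i)\ge R(\cS_k)\sum_{i\le k}\tau_i\frac{r_k(\cS_i)}{r(\cS_i)}=R(\cS_k).
\label{eq:load}
\end{align}

The code runs phases $K,K-1,\ldots,1$, in this order. Phase $i$ lasts $n_i=\lceil n\tau_i/K\rceil$ channel uses, during which $\cS_i$ transmits and $[0:i-1]$ listens. By~\eqref{eq:time} the total length lies between $n$ and $n+K$. Define
\[
\ell_k:=\lfloor nR_k/K\rfloor,\qquad L_k:=\ell_k+\cdots+\ell_K,
\]
with $L_0:=L_1$ and $L_{K+1}:=0$. By~\eqref{eq:load},
\begin{align}
L_k\le\textstyle\sum_{i\le k}n_ir_k(\cS_i),\qquad k\in[1:K].
\label{eq:room}
\end{align}

\subsection{Encoding and Relaying}
User $k$ has $\lceil2^{n[R_k/K-\Delta]^+}\rceil$ codewords, drawn independently and uniformly from $[0:2^{\ell_k}-1]$. Let $w_k$ be the codeword of its message. The register of node $k$ holds a multiple of $2^{-L_k}$ modulo~1. Its initial value is $w_k2^{-L_k}$ for a user and zero for the destination.

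{\em Transmitting.}
At the start of phase $k$, user $k$ freezes its register at a value $\omega_k\in[0,1)$. It splits the $L_k$ binary digits of $\omega_k$ into consecutive groups, in a way fixed in advance. There is one group for each real dimension of each of its antennas in each remaining channel use. A group assigned to antenna $p$ has at most $\log M_p$ digits, with $M_p$ taken for the relevant phase, and may be empty. By~\eqref{eq:room} all the digits fit. Each group, read as an integer, is sent as $\mathrm{Re}\,c_p$ or $\mathrm{Im}\,c_p$ in Lemma~1. The power constraint holds because $|x_p|\le1$.

Let $o_{t,p}$ and $o'_{t,p}$ be the positions of the last digits of the two groups on antenna $p$ at time $t$. An empty group has value zero and position zero. Define the additive map
\[
\lambda_t(\mathbf{c}):=\textstyle\sum_p\big(2^{-o_{t,p}}\,\mathrm{Re}\,c_p+2^{-o'_{t,p}}\,\mathrm{Im}\,c_p\big).
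\]
Every digit is sent exactly once. So if $\mathbf{c}_t$ is the vector sent at time $t$, then
\begin{align}
\textstyle\sum_t\lambda_t(\mathbf{c}_t)=\sum_{k=1}^K\omega_k.
\label{eq:sent}
\end{align}

{\em Listening.}
At time $t$ in phase $i$, each node $u<i$ adds $\lambda_t(g_u(Y_{u,t}))$ to its register, where $g_u$ is the map of Lemma~1 for $\cS_i$. This number is a multiple of $2^{-L_i}$. Since $L_u\ge L_i$, the register remains a multiple of $2^{-L_u}$.

The additions made at time $t$ sum to $\lambda_t(\mathbf{c}_t+\bm\epsilon_t)$. If $\omega_0$ is the final register of the destination, it follows that
\[
\omega_0+\sum_{k=1}^K\omega_k\equiv\sum_{k=1}^Kw_k2^{-L_k}+\sum_t\lambda_t(\mathbf{c}_t+\bm\epsilon_t)\pmod 1.
\]
Subtracting~\eqref{eq:sent} gives
\begin{align}
\omega_0\equiv\sum_{k=1}^Kw_k2^{-L_k}+\sum_t\lambda_t(\bm\epsilon_t)\pmod1.
\label{eq:key}
\end{align}
In the first sum, $w_k$ occupies digits $L_{k+1}+1$ through $L_k$. Hence $\omega_0$ and the error sequence together determine all the $w_k$.

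\subsection{Decoding}
Stack the errors into $\bm\epsilon\in\Zi^N$, where $n\le N\le A(n+K)$. Stack the vectors $\bm\xi$ likewise, and let $\mathbf{B}$ now denote the corresponding block diagonal unitriangular matrix. The Gaussian vector $\bm\xi$ has covariance at most $\mathbf{I}$, so $\|\bm\xi\|\le2\sqrt N$ with probability tending to one. On this event, \eqref{eq:err} and the triangle inequality give
\begin{align}
\|\mathbf{B}\bm\epsilon\|\le(12+K/\sqrt2)\sqrt N.
\label{eq:ball}
\end{align}

We count the solutions of~\eqref{eq:ball}. If $\bm\epsilon\ne\bm\epsilon'$, consider the last coordinate in which they differ. That coordinate of $\mathbf{B}(\bm\epsilon-\bm\epsilon')$ is a nonzero Gaussian integer. Thus the open unit cubes centered at the points $\mathbf{B}\bm\epsilon$ are disjoint. For solutions of~\eqref{eq:ball} these cubes lie in the ball of radius $(K+13)\sqrt N$ in $\mathbb{C}^N$. The number of solutions is therefore at most
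\[
\frac{(\pi(K+13)^2N)^N}{N!}\le\big(\pi\eu(K+13)^2\big)^{A(n+K)}=:\Gamma .
\]
This bound depends on neither $\mathbf{H}$ nor $\bm\Sigma$.

The destination substitutes every solution into~\eqref{eq:key}. It obtains a list of at most $\Gamma$ values for each $w_k$, and the lists contain the true values whenever~\eqref{eq:ball} holds. If $R_k/K\le\Delta$, user $k$ has only one message. Otherwise the destination looks for a unique message of user $k$ whose codeword is in the list.

The codewords of the unsent messages are independent of the list. Since $2^\Delta=(9(K+13)^2)^A$, one of them falls in the list with probability at most
\[
2^{n(R_k/K-\Delta)}\,\Gamma\,2^{-\ell_k}=O\big((\pi\eu/9)^{An}\big)\to0 .
\]
Some deterministic choice of codebooks does at least as well as the average, which proves Theorem~1.

\section{Converse}\label{sec:conv}

We turn a monotone circuit into a channel. The cut-set bound of the channel is governed by the number of inputs that must be zero to make the output zero. Its capacity is bounded through a submodular function on the same circuit. We then choose circuits for which the two quantities are far apart. In this section $O(1)$ denotes a constant that depends only on the circuit.

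\subsection{From Circuits to Channels}
A {\em circuit} has a finite vertex set $\cV$, an output vertex $s$, and a finite set $\cE$ of arcs. Arc $e$ has a head $\hd(e)\in\cV$ and a tail set $\tl(e)\subseteq\cV\setminus\{\hd(e)\}$. Write $\In(v):=\{e:\hd(e)=v\}$. Some vertices are {\em inputs}. Each input is the head of exactly one arc, called an input arc, whose tail is empty. All other arcs have nonempty tails.

A set $\mathcal{D}\subseteq\cV$ is {\em closed} if it contains $\hd(e)$ for every non-input arc $e$ with $\tl(e)\subseteq\mathcal{D}$. The circuit is {\em $z$-robust} if every closed set that omits $s$ also omits at least $z$ inputs.

Fix $P>1$ and $Q>0$. Put $P_e=P$ for input arcs and $P_e=Q$ for the others. Vertex $v$ controls a scalar signal $X_v$, and arc $e$ produces
\begin{align}
Y_e=\sqrt{P_e}\Big(X_{\hd(e)}+\sum_{v\in\tl(e)}Z_{v,e}\Big)+N_e .
\label{eq:arc}
\end{align}
All variables $Z_{v,e}$, $N_e$, $N_v$ and $N_0$ in this section are independent $\mathcal{CN}(0,1)$. We realize~\eqref{eq:arc} in two ways. In both, vertex $s$ is user~1 and $\bm\Sigma\succ0$.

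{\em Multi-antenna realization.}
The users are the vertices. User $v$ observes each of its noises $Z_{v,e}$ on a separate antenna, or observes $N_v$ if it lies in no tail. It sends $X_v$ from one antenna, and its other antennas have zero outgoing gains. The destination observes each $Y_e$ on a separate antenna.

{\em Single-antenna realization.}
There are three kinds of users.
\begin{itemize}
\item A {\em sensor} for each pair $(v,e)$ with $v\in\tl(e)$. It observes $Z_{v,e}$ and sends $X_{v,e}$.
\item A user for each vertex $v$. It observes $\sqrt Q\sum_{e:v\in\tl(e)}X_{v,e}+N_v$ and sends $X_v$.
\item A {\em probe} for each arc $e$. It observes $Y_e$ and sends $X_e$.
\end{itemize}
The destination observes $\sqrt Q\sum_eX_e+N_0$. Noise is correlated only within the group formed by a probe and the sensors of its arc.

\subsection{The Value of the Cut-set Bound}

{\bf Lemma 2}:
If the circuit is $z$-robust and $Q$ is large enough, then $(z\log P,0,\ldots,0)\in\mathcal{O}^{\rm(FD)}\cap\mathcal{O}^{\rm(HD)}$ in both realizations.

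\medskip
{\em Proof:}
Use independent $\mathcal{CN}(0,1)$ inputs. Only cuts $\cS\ni s$ matter. The right side of~\eqref{eq:cs} does not increase if we discard outputs or condition on some of the inputs in $\cS$. In FD there are three cases.

{\em Case 1:} a link from a sensor to its vertex, or from a probe to the destination, goes from $\cS$ to $\cS^c$. Then the cut has value at least $\log(1+Q)$.

Outside Case~1, and always in the multi-antenna realization, $\cS^c$ observes every $Y_e$ and every $Z_{v,e}$ with $v\in\cV\setminus\cS$.

{\em Case 2:} $\cV\setminus\cS$ is not closed. Then, for some arc $e$ with $\hd(e)\in\cS$, the nodes in $\cS^c$ can form $\sqrt QX_{\hd(e)}+N_e$. The value is again at least $\log(1+Q)$.

{\em Case 3:} $\cV\setminus\cS$ is closed. Then $\cS$ contains at least $z$ input vertices. Their arcs are parallel channels of total value at least $z\log(1+P)$.

This proves the FD claim. For HD, choose $\gamma\in(0,1)$ with $(1-\gamma)\log(1+P)\ge\log P$. With probability $1-\gamma$, let the input vertices transmit and all other users listen. With probability $\gamma$, draw the state vector uniformly from $\{0,1\}^K$. Condition on all states in~\eqref{eq:cs}. A cut in Case~3 has value at least $z\log P$. For any other cut, the state in which exactly $\cS$ transmits contributes at least $\gamma2^{-K}\log(1+Q)$. This exceeds $z\log P$ for large $Q$. \hfill$\blacksquare$

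\subsection{A Dual Polymatroid Upper Bound}
Fix any FD code of length $n$ for either realization. Let $W$ denote all the messages, and write $Y_\cT:=(Y_e^n)_{e\in\cT}$ for $\cT\subseteq\cE$. Given $W$, the sequence $X_v^n$ is a function of $N_v^n$ and of the sequences $Z_{v,e}^n$ that belong to the same vertex $v$. In particular, the terms in~\eqref{eq:arc} are independent, so
\[
\tfrac1nh(Y_e^n)\le\kappa_e:=\log\big(\pi\eu\,(1+(1+|\tl(e)|)P_e)\big).
\]
Define
\begin{align}
\psi(\cT):=\sum_{e\in\cT}\kappa_e-\frac1nh(Y_\cT\,|\,Y_{\cE\setminus\cT},W).
\label{eq:psi}
\end{align}
This is the polymatroid dual of the entropy function. All the entropies are finite because of the noises $N_e$. Let $\delta:=\log(1+\max_e|\tl(e)|)$.

\medskip
{\bf Lemma 3}: For every $Q$ the following hold.
\begin{itemize}
\item[(i)] $\psi(\emptyset)=0$, and $\psi$ is nondecreasing and submodular.
\item[(ii)] $\psi(\In(v))\le\log(1+P)$ for each input $v$.
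\item[(iii)] If $v\in\tl(e)$ and $\In(v)\subseteq\cT$, then $\psi(\cT\cup\{e\})\le\psi(\cT)+\delta$.
\item[(iv)] Along a sequence of codes with vanishing error probability, $R_1\le\psi(\In(s))+o(1)$.
\end{itemize}

\medskip
{\em Proof:}
The conditional entropy in~\eqref{eq:psi} equals $h(Y_\cE|W)-h(Y_{\cE\setminus\cT}|W)$. Since $\cT\mapsto h(Y_{\cE\setminus\cT}|W)$ is submodular, so is $\psi$. For $e\notin\cT$,
\begin{align}
\psi(\cT\cup\{e\})-\psi(\cT)=\kappa_e-\tfrac1nh(Y_e^n|Y_{\cE\setminus(\cT\cup\{e\})},W),
\label{eq:inc}
\end{align}
which is nonnegative. This proves (i).

The noise $N_e^n$ is independent of the conditioning variables in~\eqref{eq:inc} and of the other terms of $Y_e^n$, taken jointly. So the entropy in~\eqref{eq:inc} is at least $n\log(\pi\eu)$. Taking $\cT=\emptyset$ and an input arc $e$ gives (ii).

For (iii) we may assume $e\notin\cT$. Apart from $Y_e^n$, the noise $Z_{v,e}^n$ affects the arc outputs only through $X_v^n$, hence only those in $\In(v)\subseteq\cT$. Therefore $(Z_{v,e}^n,N_e^n)$ is independent of the conditioning variables in~\eqref{eq:inc} and of the other terms of $Y_e^n$, taken jointly. The entropy in~\eqref{eq:inc} is then at least $n\log(\pi\eu(1+Q))$, and the increment is at most $\delta$.

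For (iv), let $W'$ denote the messages other than $W_1$. Given $W'$, the destination's observation depends on $W_1$ only through $Y_\cE$, and $Y_{\cE\setminus\In(s)}$ is independent of $W_1$. By Fano's inequality,
\begin{align*}
nR_1-o(n)&\le I(W_1;Y_{\In(s)}\,|\,Y_{\cE\setminus\In(s)},W')\\
&\le n\,\psi(\In(s)).
\end{align*}
This proves (iv). \hfill$\blacksquare$

\subsection{Multi-antenna Nodes}
Let $k=\lfloor K/2\rfloor$. Take $K-1$ inputs and the output $s$. For every set of $k$ inputs, add an arc with that tail and with head $s$. A closed set that omits $s$ contains at most $k-1$ inputs. So the circuit is $z$-robust with $z=K-k=\lceil K/2\rceil$.

For an input $v$, let $\cE_v$ be the set of arcs whose tail contains $v$. By Lemma~3(i)--(iii),
\[
\psi(\cE_v)\le\psi(\In(v)\cup\cE_v)\le\log(1+P)+\delta|\cE|.
\]
Each arc of $\In(s)$ lies in exactly $k$ of the sets $\cE_v$. Shearer's inequality then gives
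\[
k\,\psi(\In(s))\le\textstyle\sum_v\psi(\cE_v).
\]
To see this, order the arcs and expand every term into increments. By submodularity, the increment of an arc within $\cE_v$ is at least its increment within $\In(s)$.

Lemma~3(iv) now yields $R_1\le\frac{K-1}{k}\log P+O(1)$ for every $Q$. With Lemma~2, this proves case~(a) of Theorem~2.

\subsection{Single-antenna Nodes}
The single-antenna realization of the previous circuit has exponentially many users. We need a circuit of linear size that behaves in the same way.

\medskip
{\em Gates.}
Let $u$ and $v$ be distinct vertices. An {\em AND gate} adds a vertex $u\wedge v$ with one incoming arc $e_\wedge$, whose tail is $\{u,v\}$. A {\em comparator} adds the same, and also a vertex $u\vee v$ with two incoming arcs $e_u$ and $e_v$, whose tails are $\{u\}$ and $\{v\}$. In the single-antenna realization an input costs 2 users, an AND gate 4, and a comparator 9.

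Put $\phi(v):=\psi(\In(v))\ge0$. By Lemma~3(i) and~(iii),
\begin{align}
\phi(u\wedge v)\le\min\{\phi(u),\phi(v)\}+\delta.
\label{eq:and}
\end{align}
For a comparator, let $\cT_u=\In(u)\cup\{e_\wedge,e_u\}$ and $\cT_v=\In(v)\cup\{e_\wedge,e_v\}$. Monotonicity, submodularity and (iii) give, in turn,
\begin{align}
\phi(u\wedge v)+\phi(u\vee v)&\le\psi(\cT_u\cap\cT_v)+\psi(\cT_u\cup\cT_v)\nonumber\\
&\le\psi(\cT_u)+\psi(\cT_v)\nonumber\\
&\le\phi(u)+\phi(v)+4\delta .
\label{eq:comp}
\end{align}
So comparators can rearrange Boolean values while raising the sum of $\phi$ by only a constant.

\medskip
{\em The circuit.}
Fix $d\ge1$ and let
\[
m_i:=6\cdot2^i(2^d+2^i),\qquad i\in[0:d].
\]
We describe the circuit by {\em wires}, each of which holds a current vertex. At first there are $m_d=12\cdot4^d$ wires, holding the inputs. Stages $i=d,d-1,\ldots,1$ follow, and stage $i$ reduces $m_i$ wires to $m_{i-1}$.

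In stage $i$, put $j=d-i$ and $q=4^{i-1}$. Split the wires into sets $\cA$ and $\cB$ with
\[
|\cA|=2m_{i-1}\le9\cdot2^{d+i},\qquad|\cB|=12q .
\]
These sizes sum to $m_i$. Choose a bipartite graph between $\cA$ and $\cB$ in which each wire of $\cA$ has degree at most $10+j$, and any $q$ wires of $\cA$ have at least $3q$ neighbors in total.

Such a graph exists. Let each wire of $\cA$ pick $10+j$ neighbors independently and uniformly. We have $\eu|\cA|/q\le36\eu\,2^j<2^{7+j}$. So the probability that some $q$ wires have all their neighbors inside some set of size $3q$ is at most
\[
\binom{|\cA|}{q}2^{12q}\,4^{-(10+j)q}\le2^{(7+j+12-20-2j)q}<1 .
\]

The stage has three steps.
\begin{enumerate}
\item For each edge of the graph, in any fixed order, apply a comparator to its two wires. Place the $\vee$ vertex on the wire in $\cA$ and the $\wedge$ vertex on the wire in $\cB$.
\item Discard the wires of $\cB$.
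\item Pair the wires of $\cA$ and merge each pair with an AND gate.
\end{enumerate}
After stage~1, merge the remaining $m_0$ wires with $m_0-1$ AND gates. The result is the output $s$.

\medskip
{\em Size.}
The number of comparators is at most
\[
9\cdot4^d\textstyle\sum_{j\ge0}2^{-j}(10+j)=198\cdot4^d .
\]
The number of AND gates is at most $9\cdot4^d+m_0\le14\cdot4^d$. So the number of users is at most
\[
(9\cdot198+4\cdot14+2\cdot12)\,4^d<2000\cdot4^d .
\]

\medskip
{\em Robustness.}
Give the inputs Boolean values and evaluate the gates. Suppose that fewer than $4^i=4q$ wires carry a zero when stage $i$ begins. Comparators preserve the number of zeros. During step~1, values in $\cA$ never decrease and values in $\cB$ never increase. Hence, after step~1, every neighbor of a zero in $\cA$ is also a zero.

If $\cA$ then had $q$ zeros, there would be at least $q+3q$ zeros in all, which is impossible. So fewer than $4^{i-1}$ zeros leave the stage. By induction, if fewer than $4^d$ inputs are zero, then no zero survives stage~1 and the output is one.

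Now take a closed set $\mathcal{D}$ and assign the value one exactly to the inputs in $\mathcal{D}$. By induction over the gates, $\mathcal{D}$ contains every vertex of value one. If $\mathcal{D}$ omits $s$, it must therefore omit at least $4^d$ inputs. The circuit is $4^d$-robust.

\medskip
{\em Rate.}
Let $\Phi_i$ be the sum of $\phi$ over the $m_i$ wires that enter stage $i$, and let $\Phi_0$ be the sum over the last $m_0$ wires. Lemma~3(ii) gives $\Phi_d\le m_d\log(1+P)$.

By~\eqref{eq:comp}, step~1 raises the sum by at most $O(1)$. Step~2 cannot raise it, since $\phi\ge0$. By~\eqref{eq:and}, step~3 leaves at most half of it, plus $O(1)$. Thus $\Phi_{i-1}\le\Phi_i/2+O(1)$.

By~\eqref{eq:and} again, $\phi(s)$ exceeds the smallest value of $\phi$ on the last $m_0$ wires by at most $O(1)$. Therefore
\begin{align*}
\phi(s)\le\frac{\Phi_0}{m_0}+O(1)
&\le\frac{12\cdot2^d}{6(2^d+1)}\log(1+P)+O(1)\\
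&\le2\log P+O(1).
\end{align*}
Lemma~3(iv) gives $R_1\le2\log P+O(1)$ for every $Q$.

Given $K\ge8000$, take the largest $d$ with $2000\cdot4^d\le K$. Then $d\ge1$ and $4^d>K/8000$. Add isolated users with independent noises to reach exactly $K$ users. They affect neither Lemma~2 nor Lemma~3. Lemma~2 now gives case~(b), and Theorem~2 is proved.

\section{Comparison with Noisy Network Coding}\label{sec:nnc}

The inner bound of~\cite[Thm.~1]{NNC} uses a distribution $p(t)\prod_kp(x_k|t)p(\hat y_k|y_k,x_k,t)$ and requires, for every cut,
\begin{align}
R(\cS)\le{}&I(X_\cS;\hat Y_{\cS^c},Y_0|X_{\cS^c},T)\nonumber\\
&-I(Y_\cS;\hat Y_\cS|X_{[1:K]},\hat Y_{\cS^c},Y_0,T).
\label{eq:nnc}
\end{align}
Let $m=K/3$. The users are $v_i,a_i,b_i$ for $i\in[1:m]$. User~1 is $v_1$, and $v_{m+1}$ denotes the destination. User $v_1$ hears only an independent noise, and
\begin{align*}
Y_{a_i}&=\sqrt P(X_{v_i}+Z_i)+N_i,\qquad Y_{b_i}=Z_i,\\
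Y_{v_{i+1}}&=\sqrt P(X_{a_i}+X_{b_i})+N_i',
\end{align*}
where all $Z_i,N_i,N_i'$ are independent $\mathcal{CN}(0,1)$.

Every cut containing $v_1$ has an index $i$ with $v_i\in\cS$ and $v_{i+1}\notin\cS$. If $a_i$ or $b_i$ is in $\cS$, its link to $v_{i+1}$ crosses the cut. Otherwise $\cS^c$ can cancel $Z_i$ from $Y_{a_i}$. In both cases the cut has value at least $\log(1+P)$ under independent Gaussian inputs.

For any admissible distribution in~\eqref{eq:nnc}, define
\begin{align*}
I_i&:=I(X_{v_i};\hat Y_{a_i},\hat Y_{b_i}|X_{a_i},X_{b_i},T)\le\log(1+P),\\
J_i&:=I(Z_i;\hat Y_{b_i}|X_{b_i},T).
\end{align*}
Given $T$, the variables $X_{v_i}$, $X_{a_i}$ and $(Z_i,\hat Y_{b_i},X_{b_i})$ are independent. Hence
\begin{align*}
I_i&\le h(Y_{a_i})-h(\sqrt PZ_i+N_i|\hat Y_{b_i},X_{b_i},T)\\
&\le\log\frac{1+2P}{1+P}+J_i\le1+J_i .
\end{align*}

Apply~\eqref{eq:nnc} to $\cS=\{v_1,\ldots,v_i\}\cup\{a_j,b_j:j<i\}$. The first term equals $I_i$. The noises on the two sides of this cut are independent, so the second term is at least $\sum_{j<i}J_j$. It follows that
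\[
I_i-1\ge(R_1-1)+\textstyle\sum_{j<i}(I_j-1).
\]
By induction, $I_i-1\ge2^{i-1}(R_1-1)$. Taking $i=m$ proves Theorem~3.

\section{Conclusions}\label{sec:conc}
With an arbitrary positive definite noise covariance, the cut-set bound determines the capacity region of the Gaussian CoopKMAC to within a factor $K$ and an additive constant. A factor linear in $K$ is unavoidable for this bound, in FD and in HD, even with single-antenna nodes. Unilateral cooperation, which gives a constant gap for two users with independent noises~\cite{Tuninetti}, attains the best possible order of this worst-case guarantee. The exact values of $\rho^{\rm(SISO)}(K)$ and $\rho^{\rm(MIMO)}(K)$ remain open. So does the factor when the correlation comes from a fixed number of interferers.

\end{document}
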